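# Large deviations and the initial sample in reducible, unbalanced and measure-valued Pólya urns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Favaro and Feng showed that conditioning on an initial sample does not change the large deviations of the number of blocks in the Ewens-Pitman urn. We prove that this holds for a wide class of Pólya urns with an arbitrary space of colors. The replacements are nonnegative, possibly random, and have total mass bounded away from zero and infinity. They also satisfy a regeneration condition, which is automatic if there are finitely many colors or if every color reinforces itself at a rate bounded below. Balance, irreducibility and continuity are not assumed. Every bounded additive statistic of $m$ draws then satisfies a large deviation principle. The rate function is convex, is determined by a differential equation, and is almost surely unchanged by conditioning on $o(m)$ initial draws. For Feller replacements on a compact space we obtain a sample path principle with an explicit rate function, which also covers initial compositions of order $m$. Without regeneration, both the principle and the loss of memory can fail.

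**Keywords:** Ewens-Pitman sampling model; increasing trees; large deviations; measure-valued Pólya process; triangular urn.

**AMS MSC 2020:** Primary 60F10, Secondary 60C05, 60J80.

## 1 Introduction

A Pólya urn with colors in a measurable space $E$ is specified by a nonzero finite measure $\nu$, the initial composition, and a nonnegative kernel $Q$, the replacement rule. Colors are drawn in proportion to their mass, and a draw of $x$ adds the measure $Q(x,\cdot)$ to the urn. With $q(x)=Q(x,E)$, the draws satisfy

$$\mathbb P[Z_{k+1}\in\cdot\mid Z_1,\dots,Z_k]=\frac{\nu(\cdot)+\sum_{i\le k}Q(Z_i,\cdot)}{\nu(E)+\sum_{i\le k}q(Z_i)}.\tag{1.1}$$

The urn is balanced if $q$ is constant. This formulation comes from Bandyopadhyay and Thacker [3] and Mailler and Marckert [22]. It includes random replacements, as observed by Janson [20].

The Ewens-Pitman sampling model with $\alpha\in(0,1)$ and $\theta>-\alpha$ gives an example with two colors, "new" and "old". An observation that opens a block adds the masses $(\alpha,1-\alpha)$, and any other observation adds $(0,1)$. A sample of size $n$ with $j$ blocks leaves the composition $(\theta+j\alpha,n-j\alpha)$. Let $K_m^{(n)}$ be the number of blocks opened by $m$ further observations. The limit of $m^{-\alpha}K_m^{(n)}$ depends on $n$ and $j$. Favaro and Feng [11] proved that the large deviations of $m^{-1}K_m^{(n)}$ do not: the rate function is always the Legendre transform of

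$$\Lambda_\alpha(\lambda)=-\log\big(1-(1-e^{-\lambda})^{1/\alpha}\big)\mathbb 1_{\{\lambda>0\}},\tag{1.2}$$

as in the unconditional theorem of Feng and Hoppe [12]. They raised the questions of what happens when $n$ grows with $m$, and of how far such invariance extends beyond this model.

As noted in [11], the fluctuations can be read from the general theory of urns; see Flajolet et al. [13] and Janson [18, 19]. The large deviations were instead derived from an explicit generating function, as they are in the later work of Bercu and Favaro [4].

Large deviations are known for several other classes of urns. Flajolet et al. [14], Bryc et al. [6] and Franchini [15, 16] treat one-dimensional schemes, and Choi and Sethuraman [9] treat degree counts in preferential attachment. The closest result to ours is that of Budhiraja and Waterbury [7], who consider (1.1) for a finite stochastic matrix with positive entries. Budhiraja et al. [8] extend it to self-interacting chains on a finite set, under irreducibility assumptions. Some of these papers allow nonlinear drawing rules or the removal of balls, which we do not. For infinitely many colors there are laws of large numbers (Mailler and Villemonais [23]) and large deviations at speed $\log m$ for the color of a single draw [2]. We know of no general principle at speed $m$ for reducible unbalanced urns, or for infinitely many colors.

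We establish such a principle under two assumptions. The first is

$$0<a\le q(x)\le b<\infty\qquad(x\in E).\tag{1.3}$$

The second is a regeneration condition: there are nonnegative kernels $A,B$ and constants $C,N\ge1$ such that

$$Q=A+B,\qquad A\le C(AQ+\dots+AQ^N),\qquad B^N=0.\tag{1.4}$$

In words, apart from a nilpotent part, whatever is added to the urn reproduces a fixed fraction of itself within $N$ generations. Condition (1.4) holds for every urn with finitely many colors, including those with random replacements. It also holds whenever $Q(x,\cdot)\ge c\delta_x$ for some $c>0$.

The colors that can be reached from $\nu$ are described by the finite measure $\bar\nu=\sum_{k\ge0}(2b)^{-k}\nu Q^k$. For a bounded measurable $f$, let $\Lambda(f)$ be the infimum of the real numbers $\zeta$ for which

$$\dot G_t=\exp(f-\zeta+QG_t)-1,\qquad G_0=0,\tag{1.5}$$

has a solution in $L^\infty(\bar\nu)$ that exists for all $t\ge0$ and is bounded above uniformly in $t$. Our results are the following.

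- Under (1.3) and (1.4), for every bounded measurable $h:E\to\mathbb R^d$, the average $m^{-1}\sum_{k\le m}h(Z_k)$ satisfies a large deviation principle. Its rate function is the Legendre transform of $\lambda\mapsto\Lambda(\lambda\cdot h)$, so it depends on $\nu$ only through the null sets of $\bar\nu$. Almost surely, conditioning on $o(m)$ initial draws does not change it (Theorem 3.5).
- If moreover $E$ is compact metric and $Q$ is Feller, the whole path satisfies a large deviation principle with an explicit entropy rate function. The initial composition may then be of order $m$ (Theorem 3.3).
- If (1.4) is dropped, the principle can fail, and equivalent initial compositions can give different exponential rates. This happens for a balanced Feller urn with countably many colors (Proposition 3.6).

The difficulty is the lower bound. The function $\Lambda$ need not be differentiable, so the Gärtner-Ellis theorem is not enough. With a continuum of colors, the actual composition can also be singular with respect to the path that one would like it to follow. We expand the law of the urn over increasing forests, and use (1.4) to glue two trees into one at polynomial cost. A deviation achieved at one large size then propagates to all much larger sizes.

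The expansion and its link with differential equations go back to [5, 13], and related tree representations appear in [3, 22]. The gluing follows the spirit of Lanford's approach to entropy [21] and of Hammersley's approximate subadditivity [17]. Entropy rate functions of our form appear for finitely many colors in [7, 15].

Section 2 verifies (1.4) in the main cases and introduces the forests. Section 3 contains the large deviation results. Section 4 returns to species sampling.

## 2 Preliminaries

We write $\mu f=\int f\,d\mu$, and we take $a\le1\le b$ without loss of generality. Since $\bar\nu Q\le2b\,\bar\nu$, the kernels $Q,A,B$ act on $L^\infty(\bar\nu)$.

Consider an urn with colors in $\mathbb X$ and random replacements: a draw of $x$ adds $R(x,U;\cdot)$, where $U$ is a fresh uniform variable. As in [20], the pairs $(x,U)$ form an urn of type (1.1) on $E=\mathbb X\times[0,1]$, with $Q(z,\cdot)=R(z;\cdot)\otimes\mathrm{Leb}$. Let $\bar R(x,\cdot)=\int_0^1R(x,u;\cdot)\,du$.

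**Proposition 2.1.** *Suppose that this kernel $Q$ satisfies (1.3). Then it satisfies (1.4) in each of the following cases, where $c>0$ is a constant:*

*i) $\mathbb X$ is finite;*

*ii) $\bar R(x,\cdot)\ge c\delta_x$ for all $x$;*

*iii) for some probability measure $\pi$, $\bar R(x,\cdot)\ge c\pi$ and $R(x,u;\cdot)\le\pi/c$ for all $x,u$.*

*Proof.* We have $(\mu\otimes\mathrm{Leb})Q^k=\mu\bar R^k\otimes\mathrm{Leb}$. Hence $Q^2\ge cQ$ in case ii) and $Q^2\ge ac^2Q$ in case iii), and we take $A=Q$.

In case i), let $\mathbb X_0$ be the set of colors lying on a cycle of the directed graph of $\bar R$, and let $N=|\mathbb X|+1$. Let $A(z,\cdot)$ be the restriction of $Q(z,\cdot)$ to $\mathbb X_0\times[0,1]$, and let $B=Q-A$. For a suitable $C$ we have $\delta_y\le C\sum_{k=1}^N\delta_y\bar R^k$ for all $y\in\mathbb X_0$, which gives the inequality for $A$. The remaining colors contain no cycle, so $B^N=0$. □

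From now until Theorem 3.5, $E$ is a compact metric space and $Q$ is a Feller kernel satisfying (1.3). Here Feller means that $Q$ maps $C(E)$ into itself.

Give $S=[0,1]\times E$ the sum metric. For a signed measure $\mu$ on $S$, let $\|\mu\|$ be the supremum of $|\mu f|$ over $1$-Lipschitz functions bounded by $1$. On nonnegative measures this norm equals the total mass, and the associated distance metrizes the weak topology. A *configuration* $\omega$ is a finite sum of Dirac masses on $S$, and $|\omega|$ is its number of points. Put

$$F(\mu,\rho)=\{\omega:\|\omega-\mu\|\le\rho\}.$$

For a finite measure $\nu$ and $s\in[0,1]$, define a measure on configurations by

$$W_s^\nu(F)=\sum_{k\ge0}\int_{s<t_1<\dots<t_k<1}dt\int\mathbb 1_F\Big(\sum_{i=1}^k\delta_{(t_i,x_i)}\Big)\prod_{i=1}^k\Big(\nu+\sum_{j<i}Q(x_j,\cdot)\Big)(dx_i).\tag{2.1}$$

The term $k=0$ is a unit mass at the empty configuration. Define also

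$$T_s^x(F)=\int_s^1W_t^{Q(x,\cdot)}\big(\{\omega:\delta_{(t,x)}+\omega\in F\}\big)\,dt,\qquad T_s^\nu=\int T_s^x\,\nu(dx).$$

We omit $s$ when it is zero. By (1.3), for $k\ge1$,

$$T^x(|\omega|=k)\le b^{k-1}/k,\qquad W^\nu(|\omega|=k)\ge\nu(E)a^{k-1}/k.\tag{2.2}$$

By the Feller property, $x\mapsto T^x(\Psi;|\omega|=k)$ is continuous for every continuous function $\Psi$ of the configuration.

To connect these measures with the urn, let $t_1<\dots<t_m$ be uniform order statistics independent of the draws. By (1.1), the law of $\sum_{k\le m}\delta_{(t_k,Z_k)}$ is

$$\frac{m!}{D_m(\omega)}\mathbb 1_{\{|\omega|=m\}}W^\nu(d\omega),\qquad D_m(\omega)=\prod_{k=0}^{m-1}\Big(\nu(E)+\sum_{i\le k}q(x_i)\Big).\tag{2.3}$$

Below, $*$ denotes convolution with respect to the addition of configurations, and $f_t=f(t,\cdot)$.

**Lemma 2.2.** *We have $W_s^\nu=\sum_{k\ge0}(T_s^\nu)^{*k}/k!$, and hence $W^{\nu+\nu'}=W^\nu*W^{\nu'}$. For $f\in C(S)$, put $g_s^f(x)=T_s^x(e^{\omega f})\in[0,\infty]$. Then $W_s^\nu(e^{\omega f})=\exp(\nu g_s^f)$, and $g^f$ is the minimal nonnegative solution of*

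$$g_s=\int_s^1\exp(f_t+Qg_t)\,dt.\tag{2.4}$$

*Proof.* Expanding the product in (2.1) attaches each point either to an earlier point or to the source $\nu$. Thus $W_s^\nu$ is a sum over $k$ and over rooted forests on $\{1,\dots,k\}$, with a factor $1/k!$. A root $(t,x)$ has weight $\mathbb 1_{\{t>s\}}dt\,\nu(dx)$. A vertex $(t,x)$ with parent $(t',x')$ has weight $\mathbb 1_{\{t>t'\}}dt\,Q(x',dx)$.

Deleting the root $(t,x)$ of a tree leaves a forest on $(t,1)$ with source $Q(x,\cdot)$, so single trees contribute $T_s^\nu$. A forest is an unordered collection of trees whose weights multiply. This gives the first formula, and integrating $e^{\omega f}$ gives the exponential formula and (2.4). The $k$th iterate of (2.4) started from $0$ counts the trees with at most $k$ generations, which proves minimality. □

The next lemma is the gluing step.

**Lemma 2.3.** *Let $\mu$ be a finite measure on $S$, let $\rho>0$ and $L\ge\max(2,\|\mu\|+\rho)$, and put $u(x)=T^x(F(\mu,\rho))$. For $p\in\{1,2\}$ and $j\ge1$,*

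$$T^x\big(F(p\mu,p\rho+j+2)\big)\ge\frac{Q^{j-1}[(Qu)^p](x)}{32\,j!\,L^j}.\tag{2.5}$$

*If (1.4) holds, then $u'(x)=T^x(F(2\mu,2\rho+N+2))$ satisfies*

$$Au'\ge c_0L^{-N}(Au)^2,\qquad c_0=(32\,N!\,b^NC^2N^2)^{-1}.\tag{2.6}$$

*Proof.* A configuration in $F(\mu,\rho)$ has at most $L$ points. Compressing time affinely from $[0,1]$ onto $[1/L,1]$ moves it by at most $1$ in norm, and multiplies its weight by at least $(1-1/L)^L\ge1/4$.

Consider the trees that begin with a line of $j$ vertices at times in $(0,1/L)$, the last of which carries exactly $p$ such compressed subtrees. They belong to $F(p\mu,p\rho+j+2)$. Their weight is at least $(L^{-j}/j!)\,Q^{j-1}[(Qu/4)^p/p!](x)$, which gives (2.5).

For each $x$, (1.4) provides $j\le N$ with $AQ^ju(x)\ge Au(x)/(CN)$. The measure $AQ^{j-1}(x,\cdot)$ has mass at most $b^N$, so the Cauchy-Schwarz inequality gives

$$AQ^{j-1}[(Qu)^2](x)\ge b^{-N}\big(AQ^ju(x)\big)^2.$$

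Integrating (2.5), with $p=2$ and this $j$, against $A(x,\cdot)$ proves (2.6). □

Finally we introduce the entropy functional. Fix a finite measure $\kappa$ on $E$, possibly zero. For a finite measure $\Gamma$ on $S$, let $\Gamma_t=\Gamma([0,t]\times\cdot)$ and $M_\Gamma(dt,dx)=dt\,(\kappa+\Gamma_tQ)(dx)$. Put

$$J(\Gamma)=\sup_\varphi\{\Gamma\varphi-M_\Gamma e^\varphi\}=\int\Big(\log\frac{d\Gamma}{dM_\Gamma}-1\Big)d\Gamma,\tag{2.7}$$

where the last expression is $+\infty$ unless $\Gamma\ll M_\Gamma$. The equality is the variational formula for relative entropy [10, Lemma 6.2.13], applied to the normalized measures. The supremum may be taken over continuous or over bounded measurable $\varphi$.

If $g_t=\int_t^1e^{\varphi_s}ds$, Fubini's theorem gives $M_\Gamma e^\varphi=\kappa g_0+\Gamma(Qg)$. Therefore

$$\Gamma\varphi-M_\Gamma e^\varphi=\Gamma(\varphi-Qg)-\kappa g_0.\tag{2.8}$$

## 3 Asymptotics for the sequence of draws

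Assume (1.4), fix $\nu\ne0$, and let $E_\nu$ be the support of $\bar\nu$. The set $\{x:Q(x,E\setminus E_\nu)>0\}$ is open by the Feller property and is $\bar\nu$-null, so it does not meet $E_\nu$. An urn started in $E_\nu$ therefore stays there, and the restricted kernels satisfy (1.3) and (1.4). In the next two lemmas we assume that $E=E_\nu$.

The first lemma shows that if the solution of (2.4) is unbounded, then any fraction of $\nu$ can produce a corresponding deviation at every large size.

**Lemma 3.1.** *Let $f\in C(S)$ and $\eta>0$, and suppose that $g_0^{f-\eta}$ is not bounded. Then there is a probability measure $\Gamma$ on $S$ such that, for all $\varepsilon,\delta>0$,*

$$\liminf_{r\to\infty}\frac1r\log W^{\varepsilon\nu}\big(F(r\Gamma,r\delta)\big)\ge\frac\eta4-\Gamma f.$$

*Proof.* Write $g=g_0^{f-\eta}$.

*Step 1: $Ag$ is not $\bar\nu$-essentially bounded.* Suppose that it is. Since $g_t^{f-\eta}$ decreases in $t$, (2.4) gives

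$$g\le\exp(\|f\|_\infty+Ag+Bg).$$

Let $E_i=\{B^i1=0\}$, so that $E_0=\emptyset$ and $E_N=E$. For $x\in E_{i+1}$ the measure $B(x,\cdot)$ is carried by $E_i$, and $\bar\nu B\ll\bar\nu$. By induction, $g$ is essentially bounded on every $E_i$, hence on $E$. Now $g$ is a sum of nonnegative continuous functions, so it is lower semicontinuous. As $\bar\nu$ has full support, $g$ is bounded. This is a contradiction.

*Step 2: one favorable size.* Take $\delta\in(0,1/2]$ so small that $|\Gamma f-\Gamma'f|\le\eta/8$ for probability measures at distance at most $\delta$. Let $\mathcal N$ be a finite $\delta$-net of the probability measures on $S$, and put $u_{\ell,\Gamma}(x)=T^x(F(\ell\Gamma,\ell\delta))$. Sorting trees by their size gives

$$Ag\le\sum_{\ell\ge1}\sum_{\Gamma\in\mathcal N}e^{\ell(\Gamma f-7\eta/8)}Au_{\ell,\Gamma}.$$

Each term is bounded, by (2.2). By Step 1, there are therefore $\Gamma^\delta\in\mathcal N$ and arbitrarily large $\ell$ for which

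$$O=\{x:Au_{\ell,\Gamma^\delta}(x)>e^{\ell(\eta/2-\Gamma^\delta f)}\}$$

has positive $\bar\nu$-measure. Fix such an $\ell$ with $\ell\delta\ge N+2$ and $N\log(4\ell)-\log c_0\le\eta\ell/4$.

*Step 3: doubling.* Put

$$\ell_i=2^i\ell,\qquad\rho_i=2^i(\ell\delta+N+2)-(N+2),\qquad u_i(x)=T^x\big(F(\ell_i\Gamma^\delta,\rho_i)\big).$$

Then $\rho_{i+1}=2\rho_i+N+2$ and $\rho_i\le2\delta\ell_i\le\ell_i$. By (2.6), $Au_{i+1}\ge c_0(2\ell_i)^{-N}(Au_i)^2$. Iterating, we obtain on $O$

$$2^{-i}\log Au_i\ge\log Au_0-\sum_{k\ge0}2^{-k-1}\big(N\log(2\ell_k)-\log c_0\big).$$

The series equals $N\log(4\ell)-\log c_0$. Hence $Au_i\ge e^{\ell_iv}$ on $O$ for every $i$, where $v=\eta/4-\Gamma^\delta f$.

*Step 4: connection to the source.* Choose $k$ with $\nu Q^k(O)>0$. By (2.5) with $p=1$ and $j=k+1$, and because $Q\ge A$,

$$T^\nu\big(F(\ell_i\Gamma^\delta,\rho_i+k+3)\big)\ge c\,\ell_i^{-k-1}e^{\ell_iv},$$

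where $c>0$ does not depend on $i$.

For large $r$, choose $i$ with $\sqrt r\le\ell_i<2\sqrt r$, and let $p=\lfloor r/\ell_i\rfloor$. A sum of $p$ configurations from the last ball is within $2\delta r+O(\sqrt r)$ of $r\Gamma^\delta$. Lemma 2.2 gives $W^{\varepsilon\nu}\ge(\varepsilon T^\nu)^{*p}/p!$, so

$$\log W^{\varepsilon\nu}\big(F(r\Gamma^\delta,3\delta r)\big)\ge rv-O(\sqrt r\log r).$$

The measure $\Gamma^\delta$ does not depend on $\varepsilon$. Any limit point of $\Gamma^\delta$ as $\delta\downarrow0$ has the required property. □

Call a sequence $(r_i,\nu_i)$ *admissible* if $r_i\to\infty$, $\nu_i/r_i\to\kappa$ weakly, and $\nu_i\ge\varepsilon\nu$ for some $\varepsilon>0$ and all $i$. The $r_i$ need not be integers.

**Lemma 3.2.** *For every admissible sequence and every finite measure $\Gamma$ on $S$,*

$$\lim_{\delta\downarrow0}\liminf_{i\to\infty}\frac1{r_i}\log W^{\nu_i}\big(F(r_i\Gamma,r_i\delta)\big)=-J(\Gamma),$$

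*and the same holds with $\limsup$. The upper bound does not require $\nu_i\ge\varepsilon\nu$.*

*Proof.* For $\varphi\in C(S)$, let $g_t=\int_t^1e^{\varphi_s}ds$ and $f=\varphi-Qg\in C(S)$. Then $g$ solves (2.4), so $W^{\nu_i}(e^{\omega f})\le\exp(\nu_ig_0)$ by Lemma 2.2. By Markov's inequality, the limit with $\limsup$ is at most $\kappa g_0-\Gamma f$. Using (2.8) and optimizing over $\varphi$ gives the upper bound.

For the lower bound, let $s(\Gamma)$ be the infimum of the displayed $\liminf$ over all $\delta>0$ and all admissible sequences. The function $s$ is upper semicontinuous, by inclusion of balls. It satisfies $s(0)\ge0$ and $s\le-J<\infty$. It is also concave: for $0<\lambda<1$, the sequences $(\lambda r_i,\lambda\nu_i)$ and $((1-\lambda)r_i,(1-\lambda)\nu_i)$ are admissible, and

$$W^{\nu_i}=W^{\lambda\nu_i}*W^{(1-\lambda)\nu_i}.$$

Extend $s$ by $-\infty$ to all other signed measures. The Fenchel-Moreau theorem gives

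$$s(\Gamma)=\inf_{f\in C(S)}\{\Phi(f)-\Gamma f\},\qquad\Phi(f)=\sup_{\Gamma'}\{\Gamma'f+s(\Gamma')\}.$$

It remains to show that $\Phi(f)\ge\Gamma f-J(\Gamma)$ for all $f$ and $\Gamma$.

Suppose first that $g_0^{f-\eta}$ is not bounded for some $\eta>0$, and let $\Gamma'$ be given by Lemma 3.1. Since $W^{\nu_i}\ge W^{\varepsilon\nu}$, we have $s(\lambda\Gamma')\ge\lambda(\eta/4-\Gamma'f)$ for every $\lambda>0$. Hence $\Phi(f)=\infty$.

Otherwise $g^{f-\eta}$ is bounded for every $\eta>0$. Take $\varphi=f-\eta+Qg^{f-\eta}$ in (2.7). By (2.4) and (2.8),

$$J(\Gamma)\ge\Gamma(f-\eta)-\kappa g_0^{f-\eta}.$$

Letting $\eta\downarrow0$ gives $\Gamma f-J(\Gamma)\le\kappa g_0^f$. So it suffices to prove that $\Phi(f)\ge\kappa g_0^f$.

Fix $L$ and let $\chi(\omega)=e^{\omega f}\mathbb 1_{\{|\omega|\le L\}}$. By Lemma 2.2,

$$e^{\omega f}W^{\nu_i}(d\omega)\ge\exp(T^{\nu_i}\chi)\,P_i(d\omega),$$

where $P_i$ is the law of the sum of a Poisson process of configurations with intensity $\chi\,dT^{\nu_i}$. Define $\Gamma'$ by $\Gamma'\psi=T^\kappa(\chi\cdot\omega\psi)$ for $\psi\in C(S)$. It does not depend on the admissible sequence.

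By the Feller property, $T^{\nu_i}\chi/r_i\to T^\kappa\chi$. Under $P_i$, the variable $\omega\psi/r_i$ has mean tending to $\Gamma'\psi$ and variance $O(1/r_i)$. Thus $\omega/r_i\to\Gamma'$ in probability, and $\Gamma'f+s(\Gamma')\ge T^\kappa\chi$. As $L\to\infty$, the right-hand side increases to $\kappa g_0^f$. □

We can now prove the sample path principle. The path of the urn is encoded by

$$\mathcal L_m=\frac1m\sum_{k=1}^m\delta_{(k/m,Z_k)}.$$

For measures of equal mass, write $H(\mu\mid\mu')=\int\log(d\mu/d\mu')\,d\mu$, with the value $+\infty$ unless $\mu\ll\mu'$. If $\Gamma(dt,dx)=dt\,\gamma_t(dx)$ for probability measures $\gamma_t$ on $E_\nu$, put

$$\mathcal I_\kappa(\Gamma)=\int_0^1H\Big(\gamma_t\,\Big|\,\frac{\kappa+\Gamma_tQ}{\kappa(E)+\Gamma_tq}\Big)dt.\tag{3.1}$$

For every other probability measure $\Gamma$ on $S$, put $\mathcal I_\kappa(\Gamma)=\infty$.

**Theorem 3.3.** *Let $Q$ be a Feller kernel on a compact metric space, satisfying (1.3) and (1.4). Let $\nu_m$ be finite measures carried by $E_\nu$, with $\nu_m\ge\varepsilon\nu$ for some $\varepsilon>0$ and $\nu_m/m\to\kappa$ weakly. For the urn started from $\nu_m$, $\mathcal L_m$ satisfies a large deviation principle in the weak topology, with speed $m$ and good rate function $\mathcal I_\kappa$. The upper bound remains true if $\nu_m\ge\varepsilon\nu$ is replaced by $\inf_m\nu_m(E)>0$.*

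*Proof.* We may assume that $E=E_\nu$. The space of probability measures on $S$ is compact. By [10, Theorem 4.1.11], it suffices to show that, for every $\Gamma$, the lower and upper limits of

$$m^{-1}\log\mathbb P[\|\mathcal L_m-\Gamma\|\le\delta]$$

tend to $-\mathcal I_\kappa(\Gamma)$ as $\delta\downarrow0$. By compactness, the upper estimate alone gives the upper bound. The claim is clear if the time marginal of $\Gamma$ is not Lebesgue measure, so assume that it is.

*Random times.* Let $\omega=\sum_{k\le m}\delta_{(t_k,Z_k)}$ as in (2.3), and let $\Delta=m^{-1}\sum_k|t_k-k/m|$. Then $\|\omega/m-\mathcal L_m\|\le\Delta$. Since $\Delta$ is the Wasserstein distance between the time marginals of $\omega/m$ and $\mathcal L_m$, we also have $\Delta\le\|\omega/m-\Gamma\|+1/m$. Moreover, $\Delta$ is independent of the draws and tends to zero in probability. For large $m$ it follows that

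$$\tfrac12\,\mathbb P[\|\mathcal L_m-\Gamma\|\le\delta/2]\le\mathbb P[\omega\in F(m\Gamma,m\delta)]\le\mathbb P[\|\mathcal L_m-\Gamma\|\le3\delta].$$

So it is enough to estimate the middle term, using (2.3).

*The density.* Along any sequence of color strings with $\mathcal L_m\to\Gamma$, we have

$$\frac1m\Big(\nu_m(E)+\sum_{i\le mt}q(x_i)\Big)\to\kappa(E)+\Gamma_tq\qquad(0<t<1).$$

The left-hand side lies between $ct$ and $1/c$ for some $c>0$. By dominated convergence and Stirling's formula,

$$\frac1m\log\frac{m!}{D_m(\omega)}\to-1-\int_0^1\log(\kappa(E)+\Gamma_tq)\,dt,\tag{3.2}$$

uniformly over $\omega\in F(m\Gamma,m\delta)$ with $|\omega|=m$, as $m\to\infty$ and then $\delta\downarrow0$.

*The number of points.* We show that Lemma 3.2 remains true for $(m,\nu_m)$ under the constraint $|\omega|=m$. Only the lower bound needs proof. Let $0<\delta<1/2$ and $r=(1-\delta)m$, and write $W^{\nu_m}=W^{(1-\delta)\nu_m}*W^{\delta\nu_m}$.

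A configuration in $F(r\Gamma,r\delta)$ has between $(1-2\delta)m$ and $m$ points. Completing it to $m$ points in any way gives an element of $F(m\Gamma,4m\delta)$. By (2.2), the completions have $W^{\delta\nu_m}$-weight at least $c\,\delta a^{2\delta m}/m$, for some $c>0$. Since $(r,(1-\delta)\nu_m)$ is admissible,

$$\liminf_{m\to\infty}\frac1m\log W^{\nu_m}\big(F(m\Gamma,4m\delta),\,|\omega|=m\big)\ge-(1-\delta)J(\Gamma)+2\delta\log a.$$

Letting $\delta\downarrow0$ gives the constrained lower bound.

Together with (3.2), this shows that the local rate at $\Gamma$ is

$$J(\Gamma)+1+\int_0^1\log(\kappa(E)+\Gamma_tq)\,dt,$$

which equals $\mathcal I_\kappa(\Gamma)$ by (2.7). □

When $\kappa=0$, the contraction principle shows that $m^{-1}\sum_{k\le m}\delta_{Z_k}$ has the good rate function

$$I(\mu)=\inf\{\mathcal I_0(\Gamma):\Gamma_1=\mu\}.$$

For an unbalanced urn, the normalization in (3.1) depends on the path. A change of time removes it.

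**Proposition 3.4.** *Under the assumptions on $Q$ in Theorem 3.3, $I$ is convex, and $\sup_\mu\{\mu f-I(\mu)\}=\Lambda(f)$ for every $f\in C(E)$.*

*Proof.* Again assume that $E=E_\nu$. Then $C(E)$ is a closed subspace of $L^\infty(\bar\nu)$, preserved by the locally Lipschitz right-hand side of (1.5). So (1.5) has the same maximal solution in both spaces.

*Convexity.* Let $\mathcal I_0(\Gamma)<\infty$, and let $t(\tau)$ solve $t'=\Gamma_tq$ with $t(0)=1$. Since $at\le\Gamma_tq\le bt$, this is an increasing bijection from $(-\infty,0]$ onto $(0,1]$. Put $V_\tau=\Gamma_{t(\tau)}$ and $v_\tau=t'(\tau)\gamma_{t(\tau)}$. Then

$$V_\tau=\int_{-\infty}^\tau v_s\,ds,\qquad v_\tau(E)=V_\tau q,\qquad V_0=\Gamma_1,\tag{3.3}$$

and

$$\mathcal I_0(\Gamma)=\int_{-\infty}^0H(v_\tau\mid V_\tau Q)\,d\tau.$$

Conversely, every nonnegative family $v$ satisfying the first two relations in (3.3), with $V_0(E)=1$, arises in this way: take $t(\tau)=V_\tau(E)$. The constraints are linear and $H$ is jointly convex, so $I$ is convex.

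Write $\Lambda_0=\sup_\mu\{\mu f-I(\mu)\}$.

*Proof that $\Lambda_0\le\Lambda(f)$.* Suppose that (1.5) has a global solution $G$ that is bounded above. Put $\varphi_\tau=f-\zeta+QG_{-\tau}$. For $V$ as in (3.3), the entropy inequality gives, for almost every $\tau$,

$$H(v_\tau\mid V_\tau Q)\ge v_\tau\varphi_\tau-V_\tau Q(e^{\varphi_\tau}-1)=v_\tau(f-\zeta)+\frac d{d\tau}\big(V_\tau QG_{-\tau}\big).$$

Integrating over $[-r,0]$ yields

$$\mathcal I_0(\Gamma)\ge(V_0-V_{-r})(f-\zeta)-V_{-r}QG_r.$$

Since $V_{-r}(E)\to0$ and $G$ is bounded above, $\mathcal I_0(\Gamma)\ge\Gamma_1f-\zeta$. Thus $\Lambda_0\le\zeta$.

*Proof that $\Lambda(f)\le\Lambda_0$.* Let $\zeta>\Lambda_0$. Write $\mathbb E_x$ for the expectation with initial composition $Q(x,\cdot)$, and let $\Sigma_m=\sum_{k\le m}(f(Z_k)-\zeta)$. The upper bound of Theorem 3.3 applies to $\nu_m=Q(x_m,\cdot)$ for every sequence $(x_m)$. The upper half of Varadhan's lemma [10, Lemma 4.3.6] then gives

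$$\limsup_{m\to\infty}\frac1m\log\sup_x\mathbb E_xe^{\Sigma_m}\le\Lambda_0-\zeta<0.$$

Hence $M=\sum_{m\ge0}\sup_x\mathbb E_xe^{\Sigma_m}$ is finite.

Following Athreya and Karlin [1], run the urn in continuous time, drawing at a rate equal to its total mass. Let $m(t)$ be the number of draws by time $t$, and let $Y_t(x)=\mathbb E_xe^{\Sigma_{m(t)}}$. Then $Y_t\le M$. Given the draws, each holding time has mean at most $1/a$, so $\int_0^\infty Y_t\,dt\le M/a$. Therefore

$$G_t=\int_0^t(e^{f-\zeta}Y_s-1)\,ds$$

is bounded above uniformly in $t$, and $G_t\ge-t$.

The draws from the initial mass form a Poisson process with intensity $dt\,Q(x,dy)$, and each of them starts an independent urn. The exponential formula for Poisson processes gives $Y_t=\exp(QG_t)$. So $G$ solves the integral form of (1.5) for all $t$. By Gronwall's lemma it agrees with the maximal solution in $C(E)$, which therefore cannot explode and is bounded above. Thus $\Lambda(f)\le\zeta$. □

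We now remove all topological assumptions.

**Theorem 3.5.** *Let $Q$ be a nonnegative kernel on an arbitrary measurable space $E$, satisfying (1.3) and (1.4). Let $\nu$ be a nonzero finite measure, and let $h:E\to\mathbb R^d$ be bounded and measurable. Then*

*i) $m^{-1}\sum_{k=1}^mh(Z_k)$ satisfies a large deviation principle with speed $m$ and good rate function*

$$I_h(y)=\sup_{\lambda\in\mathbb R^d}\{\lambda\cdot y-\Lambda(\lambda\cdot h)\},$$

*which depends on $\nu$ only through the null sets of $\bar\nu$;*

*ii) almost surely, for every sequence $n=n(m)=o(m)$, the conditional laws of $m^{-1}\sum_{k=n+1}^{n+m}h(Z_k)$ given $Z_1,\dots,Z_n$ satisfy the same principle.*

*Proof.* Let $\mathcal D$ be the smallest algebra of functions over $\mathbb Q$ that contains $1$ and the coordinates of $h$ and is stable under $A$ and $B$. It is countable and consists of bounded measurable functions. Put $\iota(x)=(u(x))_{u\in\mathcal D}$, and let $\hat E$ be the closure of $\iota(E)$ in $\mathbb R^{\mathcal D}$. This space is compact and metrizable.

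By the Stone-Weierstrass theorem, $\psi\mapsto\psi\circ\iota$ is an isometric isomorphism of ordered algebras from $C(\hat E)$ onto the uniform closure of $\mathcal D$. So $A$ and $B$ induce positive operators on $C(\hat E)$, that is, Feller kernels $\hat A$ and $\hat B$. Conditions (1.3) and (1.4) are relations between positive operators, and they pass to $\hat Q=\hat A+\hat B$. Also $h=\hat h\circ\iota$ for a continuous $\hat h$.

Since $\hat Q(\iota(x),\cdot)$ is the image of $Q(x,\cdot)$ under $\iota$, the sequence $\iota(Z_k)$ is an urn with kernel $\hat Q$ and initial composition $\hat\nu=\nu\circ\iota^{-1}$. The set $\hat E_{\hat\nu}$ is the support of $\bar\nu\circ\iota^{-1}$. Composition with $\iota$ therefore embeds $C(\hat E_{\hat\nu})$ isometrically in $L^\infty(\bar\nu)$, and it carries maximal solutions of (1.5) to maximal solutions. Hence $\Lambda(\lambda\cdot h)$ can be computed in either urn.

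By Theorem 3.3 and contraction, the principle in i) holds with the good rate function $y\mapsto\inf\{I(\mu):\mu\hat h=y\}$. By Proposition 3.4 this function is convex, with conjugate $\lambda\mapsto\Lambda(\lambda\cdot h)$. It therefore equals $I_h$.

For ii), almost surely every $\iota(Z_k)$ lies in $\hat E_{\hat\nu}$. On this event, the composition after $n$ draws is carried by $\hat E_{\hat\nu}$, dominates $\hat\nu$, and has mass at most $\nu(E)+bn=o(m)$. So Theorem 3.3 applies to it with $\kappa=0$. □

The theorem covers the composition itself, since its integral against a bounded function $\psi$ is $\nu\psi+\sum_{k\le m}Q\psi(Z_k)$. By Proposition 2.1, the composition divided by $m$ thus satisfies a large deviation principle in every finite-color urn with nonnegative random replacements obeying (1.3).

We end this section by showing that (1.4) cannot be dropped. Let $x_d=1/d$ and $E=\{0,x_1,x_2,\dots\}$, and define

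$$Q(0,\cdot)=Q(x_1,\cdot)=\delta_0,\qquad Q(x_{d+1},\cdot)=2^{-d}\delta_{x_d}+(1-2^{-d})\delta_0.$$

This is a Markov kernel on a compact space, continuous in total variation, with $Q(x,\cdot)\ge\delta_0/2$. Consider the initial compositions $\nu=\delta_0+\sum_dw_d\delta_{x_d}$ with $0<w_d\le2^{-d}$, which are all equivalent. Let $N_m$ be the number of draws of $x_1$ among the first $m$.

**Proposition 3.6.** *Each of the following occurs for some choice of $(w_d)$:*

*i) $\liminf_mm^{-1}\log\mathbb P[N_m\ge m/4]>-\infty$;*

*ii) $\lim_mm^{-1}\log\mathbb P[N_m\ge m/8]=-\infty$;*

*iii) $N_m/m$ satisfies no large deviation principle with speed $m$.*

*Proof.* Let $D\ge1$ and $2^D\le m<2^{D+1}$. Draw $x_D$ once, and then draw $x_d$ exactly $2^{D-d}$ times, for $d=D-1,\dots,1$ in turn. The first draw has probability at least $w_D/2$. While $x_d$ is being drawn, its mass is at least $2^{D-2d-1}$ and the total mass is at most $2^{D-d+2}$. So each such draw has probability at least $2^{-d-3}$. Since $\sum_{d\ge1}(d+3)2^{-d}=5$,

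$$\mathbb P[N_m\ge m/4]\ge\tfrac12w_D\,32^{-m}.\tag{3.4}$$

Now fix any $D$. The probability that a color $x_d$ with $d>D$ appears in $m$ draws is at most $m\sum_{d>D}w_d$. Put

$$\nu^D=\delta_0+\sum_{d\le D}\delta_{x_d},\qquad f(t,x)=8(D+2)\mathbb 1_{\{x=x_1\}}-\log2.$$

Equation (2.4) gives $g_s^f(0)\le\log2$, and then $g_0^f(x_d)<\infty$ by induction on $d$. In (2.3) we have $D_m(\omega)\ge m!$. So the probability that $N_m\ge m/8$ and no such color appears is at most

$$2^me^{-(D+2)m}\exp(\nu^Dg_0^f).$$

Hence there is a strictly increasing sequence $(m_D)$, not depending on $(w_d)$, such that

$$\mathbb P[N_m\ge m/8]\le e^{-Dm}+m\sum_{d>D}w_d\qquad(m\ge m_D).\tag{3.5}$$

For i), take $w_d=2^{-d}$ in (3.4). For ii), take $w_d=2^{-d}e^{-m_d^2}$, and use (3.5) with the largest $D$ such that $m_D\le m$.

For iii), choose $1=D_1<D_2<\cdots$ with $2^{D_{i+1}}\ge m_{D_i}^2$. Take $w_1=1/2$, and $w_d=2^{-d}\exp(-m_{D_i}^2)$ for $D_i<d\le D_{i+1}$. Along $m=m_{D_i}$, the bound (3.5) is superexponentially small, so a rate function would be infinite on $(1/8,\infty)$. Along $m=2^{D_{i+1}}$, the bound (3.4) is at least $(32e)^{-m}/(2m)$, so a rate function would be finite somewhere on $[1/4,1]$. These conclusions are incompatible. □

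## 4 Discussion

We return to the number of new species. Suppose that a new species adds the masses $(\alpha,\beta)$ to the colors "new" and "old", and that a repeated species adds $(0,\sigma)$, where $\alpha,\beta,\sigma>0$. This is the triangular urn of Janson [19], which is unbalanced unless $\alpha+\beta=\sigma$. Assume that the initial mass of "new" is positive.

Take $f=\lambda\mathbb 1_{\text{new}}$ and $z=e^{-\zeta}$. Equation (1.5) is solved by

$$e^{-\sigma G_t(\text{old})}=y_t:=z+(1-z)e^{\sigma t},\qquad e^{-\alpha G_t(\text{new})}=e^{\alpha t}\Big(1-\alpha ze^\lambda\int_0^te^{-\alpha s}y_s^{-\beta/\sigma}ds\Big).$$

The function

$$\psi(z)=\alpha z\int_0^\infty e^{-\alpha s}\big(z+(1-z)e^{\sigma s}\big)^{-\beta/\sigma}ds$$

is an increasing bijection of $[0,1]$. The solution is global and bounded above if $z\le1$ and $e^\lambda\psi(z)<1$. It explodes if $z>1$, or if $z\le1$ and $e^\lambda\psi(z)>1$. By Theorem 3.5, given $o(m)$ initial observations, the proportion of new species among the next $m$ has as its rate function the Legendre transform of

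$$\Lambda(\lambda)=\begin{cases}-\log\psi^{-1}(e^{-\lambda}),&\lambda>0,\\0,&\lambda\le0.\end{cases}\tag{4.1}$$

For $(\beta,\sigma)=(1-\alpha,1)$ we get $\psi(z)=1-(1-z)^\alpha$, and (4.1) becomes (1.2). This recovers the case $\alpha\in(0,1)$ of [11, Theorem 3.4]. For $\alpha>\sigma$ we have $\psi'(1-)=(\alpha-\sigma+\beta)/(\alpha-\sigma)$. Then $\Lambda$ has a corner at the origin, and the rate function vanishes on the whole interval $[0,(\alpha-\sigma)/(\alpha-\sigma+\beta)]$.

In the compact Feller case, Theorem 3.3 also describes how the initial sample begins to matter. If $n/m\to c<\infty$ and the empirical measure of the first $n$ draws converges to $\mu$, the next $m$ draws have rate function $\mathcal I_{c\mu Q}$. For Pólya's original urn, with two colors and $Q(x,\cdot)=\delta_x$, the function $\mathcal I_0$ vanishes on every constant path, whereas $\mathcal I_\kappa$ has a single zero when $\kappa\ne0$. So the condition $n=o(m)$ in Theorem 3.5 cannot be relaxed to $n=O(m)$.

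Favaro and Feng [11] conjectured a different extension: that (1.2) governs every Gibbs-type sampling model with parameter $\alpha\in(0,1)$. Such models need not be urns of type (1.1), and the conjecture is false as stated. Mix the Ewens-Pitman model over $\theta$, with $\mathbb P[\theta\ge t]=1/t$ for $t\ge1$. The mixture is of Gibbs type. Given $\theta\ge m^2$, the first $m$ observations are distinct with probability at least $1-\sum_{i<m}i/\theta\ge1/2$. This event therefore has probability at least $1/(2m^2)$, whereas its conjectured rate is $\log(1/\alpha)>0$.

Our results do not cover urns that remove mass, or replacements of unbounded mass. The lower bound in (1.3) also matters: if some colors add nothing, the probability of drawing only those colors is $(\nu(q=0)/\nu(E))^m$, which retains the initial proportions. Finally, (1.4) is only a sufficient condition. Proposition 3.6 raises the problem of characterizing the kernels for which every initial composition gives a large deviation principle.
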